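# Weak Local Error over Infinite Time: A Logarithmic Law for Discretized Degenerate Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A discretization with weak local order $k+1$ has weak order $k$ on bounded time intervals. We determine how much of this order is guaranteed uniformly in time when the diffusion contracts exponentially in $L^p$ under common noise. We assume smooth coefficients and test functions with bounded derivatives, and bounded moments for the discretization. The noise may be degenerate, and nothing is assumed about strong error. In the worst case over all dimensions, diffusions and discretizations, the order that survives is $\frac p2\log_2k+O_p(1)$. In dimension one it is exactly $\min_{0\le j\le k}\{j+p\frac{k-j}{2j+4}\}=\sqrt{2pk}+O_p(1)$. Weak local error therefore gives arbitrarily high infinite-time order, but in general the local order required is exponential in the order obtained.

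# Chapter 1. Introduction

## 1.1 Weak Error in Long Simulations

Diffusions used for sampling and optimization are run for a long time, so their error bounds should not deteriorate with the number of steps. Toulis [Tou19, Theorem 1] obtains such a bound from a decaying $L^1$-Wasserstein rate: *strong* local order $k+1$ gives weak order $k$ at all times. That thesis closes by asking whether the infinite-time weak error can be inferred without strong error. This would be useful, since high weak order only requires matching moments.

We show that the inference is possible for smooth coefficients and test functions, and we find its limit.

## 1.2 Earlier Work

The finite-time theorem is due to Milstein [Mil94]. Under ellipticity or hypoellipticity, together with suitable recurrence, the full weak order is known to persist in the long run [Tal90, MST10]. For the elliptic Euler scheme, [CDO21] assumes decay of four derivatives of the semi-group, while [PP23] works from a Wasserstein rate.

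Without non-degeneracy, one can use the principle that contraction turns a finite-time Wasserstein bound into a uniform one [DE21, SS24]. Smoothing a Lipschitz function at scale $\delta$ gives a finite-time error $\delta+\eta^k\delta^{-2k-1}$ for step-size $\eta$. The resulting order is $k/(2k+2)$, which is below $1/2$ for every $k$. Under our hypotheses, we know of no earlier guarantee that tends to infinity with $k$, and no earlier example that limits its growth.

Our tools include the integration by parts of Kusuoka and Stroock [KS85] and the charts of Nagel, Stein and Wainger [NSW85], in the uniform form of [Str21]. Contraction of our main example is checked by a Feynman–Kac estimate, as in [Mon26]. Its use of repeated squaring is in the spirit of the extremal examples for the effective Nullstellensatz [Kol88].

## 1.3 Summary of Contributions

Let $\theta_d(k,p)$ be the infinite-time order guaranteed in dimension $d$ by weak local order $k+1$ and Conditions 1–3 below (Definition 2). Let $\theta=\inf_d\theta_d$. For all integers $k\ge1$ and all real $p\ge1$, we prove the following.

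1. (Chapters 3–5) The logarithmic law
$$\frac p2\log_2\frac{k+3}{p}-3\ \le\ \theta(k,p)\ \le\ \frac p2\big(\lceil\log_2(k+1)\rceil+1\big).$$
For $p=1$, the case of [Tou19], the two sides differ by at most $4$.

2. (Chapter 6) The exact one-dimensional value
$$\theta_1(k,p)=\min_{j=0,\dots,k}\Big\{j+p\,\frac{k-j}{2j+4}\Big\}.$$
For instance, $\theta_1(k,1)=k/4$ when $k\le10$. Moreover, $\theta_d(1,p)=\min(1,p/4)$ in every dimension.

## 1.4 Layout

Chapter 2 states the conditions. Chapter 3 studies one step of the discretization on rough functions, and Chapter 4 sums these estimates over time. Chapter 5 builds the matching example. Chapter 6 treats dimension one.

# Chapter 2. Preliminaries

## 2.1 Diffusions and Discretizations

Let $dZ_t=b(Z_t)dt+\sigma(Z_t)dW_t$ on $\mathbb R^d$, with $W$ of any finite dimension, and let $P_t$ be the semi-group. Write $\mathcal T$ for the smooth functions whose derivatives of every order $\ge1$ are bounded.

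**Condition 1.** *Smooth coefficients.* The entries of $b$ and $\sigma$ belong to $\mathcal T$.

**Condition 2.** *$L^p$ rate.* For some $K,\mu>0$, solutions driven by the same $W$ satisfy
$$\|Z^x_t-Z^y_t\|_{L^p}\le Ke^{-\mu t}|x-y|.$$

Uniform dissipativity [Tou19, Condition 4] implies Condition 2 with $p=2$. For $p=1$, our error bounds also hold under a Wasserstein rate with an arbitrary coupling.

A discretization is a family of Markov kernels $Q$, indexed by small $\eta>0$, with chain $X_0,X_1,\dots$. We put $\Delta=Q-P_\eta$.

**Definition 1.** *Weak local order $k+1$.* There are $C,s$ such that, for all $g\in\mathcal T$ and all $x$,
$$|\Delta g(x)|\le C(1+|x|)^s\eta^{k+1}\max_{1\le j\le2k+2}\|\nabla^jg\|_\infty .$$

**Condition 3.** *Bounded moments.* For every starting point and every $s$, $\sup_{\eta,n}E|X_n|^s<\infty$.

**Definition 2.** *Guaranteed order.* $\theta_d(k,p)$ is the supremum of all $\vartheta$ such that
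$$\mathrm{Err}_\eta(f)\triangleq\sup_{n\ge0}\big|E^{x_0}f(X_n)-E^{x_0}f(Z_{n\eta})\big|=O(\eta^\vartheta)$$
for every $f\in\mathcal T$, every $x_0$, and every diffusion and discretization on $\mathbb R^d$ satisfying Definition 1 and Conditions 1–3. The constant may depend on all of these.

Appending an exactly solved coordinate $dz=-z\,dt$ shows that $\theta_d$ is non-increasing in $d$.

## 2.2 Two Results from the Literature

Put $W^0_t=t$. For a word $\beta$ in the letters $0,1,2,\dots$, let $I_\beta(t)$ be the iterated Stratonovich integral, with $I_\emptyset=1$. The weight $|\beta|$ is the length of $\beta$ with each $0$ counted twice.

**Proposition 1.** [KS85, Theorem A.6] *For every $\ell$, the matrix $\big(\int_0^1I_\beta I_{\beta'}dt\big)_{|\beta|,|\beta'|<\ell}$ is almost surely invertible, and its inverse has moments of all orders.*

The Itô and Stratonovich forms of this statement differ by a constant change of basis.

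We call a family of functions *smoothly bounded* if its derivatives of each order, including order zero, are bounded uniformly over the family.

**Proposition 2.** [Str21, Theorem 2.14 and Remark 2.11] *Let $Y_1,\dots,Y_q$ be smooth vector fields that span $\mathbb R^d$ on the ball $B(x',1)$, with $[Y_i,Y_j]=\sum_lc_{ij}^lY_l$ for smooth $c^l_{ij}$. Then there are coordinates $\zeta$, centered at $x'$, that map an open subset of this ball onto the unit ball, and in which:*

- *each $Y_i$ is smoothly bounded;*
- *each $\partial/\partial\zeta_a$ is a combination of the $Y_i$ with smoothly bounded coefficients.*

*The bounds depend only on $q$, $d$ and upper bounds for the $C^N$ norms of the $Y_i$ and $c^l_{ij}$.*

We call any such coordinates an *adapted chart*. No lower bound on a determinant of the $Y_i$ is needed.

## 2.3 Decay of Derivatives

Write $p=j+\alpha$ with $j$ an integer and $0\le\alpha<1$. Define
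$$[g]_p=\sum_{i=1}^j\|\nabla^ig\|_\infty+\sup_{0<|x-y|\le1}\frac{|\nabla^jg(x)-\nabla^jg(y)|}{|x-y|^\alpha},$$
omitting the last term if $\alpha=0$.

**Lemma 1.** *Under Conditions 1 and 2, $[P_tf]_p$ decays exponentially for each $f\in\mathcal T$.*

**Proof** By Fatou's lemma, the Jacobian $J_T$ of the flow satisfies $\sup_x\|J_T\|_{L^p}\le Ce^{-\mu T}$. The chain rule writes $\nabla^iP_Tg$ as $E[\nabla^ig(Z_T)J_T^{\otimes i}]$ plus terms with lower derivatives of $g$. All derivatives of the flow have moments bounded uniformly in $x$.

By Hölder's inequality, each seminorm in $[P_Tg]_p$ is therefore at most $Ce^{-\mu T}$ times the same seminorm of $g$, plus $C_T$ times the preceding ones. For large $T$, this is a triangular system with diagonal entries below one. Iterating it proves the lemma. □

This is the only use of Condition 2 in the error bounds. For $p=1$, the conclusion follows from any decaying $L^1$-Wasserstein rate [Tou19, Lemma 6].

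# Chapter 3. Weak Error at Small Scales

Lemma 1 controls $p$ derivatives, while Definition 1 requires $2k+2$. In this chapter we assume Condition 1 and Definition 1, and estimate $\Delta u$ when $u$ varies on a small scale $\delta$.

## 3.1 Smoothness Along the Noise

Let $V_j$, $j\ge1$, be the columns of $\sigma$, and let $V_0$ be the Stratonovich drift. For $\alpha=(\beta,j)$ with $j\ge1$, put
$$V_\alpha=[V_{\beta_1},[\dots,[V_{\beta_l},V_j]\dots]],\qquad|\alpha|=|\beta|+1 .$$
Fix $\varepsilon\in(0,1/4]$ and an integer $\ell\ge(2k+2)/\varepsilon$. Set
$$r=\eta^\varepsilon,\qquad h=\sqrt\eta/r,\qquad\mathcal Y_\delta=\{r^{|\alpha|}V_\alpha:|\alpha|\le\ell\}\cup\{\delta\partial_1,\dots,\delta\partial_d\}.$$
We only use $\delta\in[\eta^{k+1},1]$, so $r^{\ell/2}\le\delta$. The symbol $\lesssim$ hides a factor $C(1+|x|)^s$, with $C,s$ independent of $\eta,\delta,x$.

**Lemma 2.** *Suppose $g$ is smooth and $\|\nabla^ig\|_\infty\le\delta^{-i}$ for $0\le i\le N$. Then $|Y_1\cdots Y_nP_tg(x)|\lesssim1$ for all $t\in[1,3]$, $n\le N$ and $Y_i\in\mathcal Y_\delta$.*

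**Proof** We follow the method of [KS85], keeping the remainder term. Write $P_tg=P_{r^2}\tilde g$, where $\tilde g=P_{t-r^2}g$ obeys the same bounds as $g$ up to a constant. Rescale $[0,r^2]$ to $[0,1]$, and denote the rescaled flow by $\tilde Z$ and its Jacobian by $J$.

Let $\mathcal K$ be the class of random fields whose $x$-derivatives have all Malliavin–Sobolev norms bounded polynomially in $x$, uniformly in $r$ and $\delta$. Repeated use of Itô's formula gives the Malliavin derivative
$$D^j_t\tilde Z_1=rJ_1J_t^{-1}V_j(\tilde Z_t)=rJ_1\Big(\sum_{|\beta|<\ell}r^{|\beta|}I_\beta(t)V_{(\beta,j)}(x)+r^\ell R_t\Big),$$
with $R_t\in\mathcal K$ uniformly in $t$.

By Proposition 1, the basis $(e_\beta)$ dual to $(I_\beta)$ in its span in $L^2[0,1]$ has finite Malliavin–Sobolev norms. For $\alpha=(\beta,j)$ we obtain
$$r^{|\alpha|}J_1V_\alpha(x)=\int_0^1D_t^j\tilde Z_1\,e_\beta(t)dt-r^{\ell+1}J_1\int_0^1R_te_\beta(t)dt.\tag{1}$$

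Consider a term $E[\Theta\,\delta^i\partial^i\tilde g(\tilde Z^x_1)]$, where $\Theta\in\mathcal K$ and $\partial^i$ is a derivative of order $i$. Applying $\delta\partial_a$ produces terms of this form of orders $i$ and $i+1$.

Applying $r^{|\alpha|}V_\alpha$ does the same. The derivative falling on $\Theta$ keeps order $i$. The first term of (1) also keeps order $i$, after integration by parts. The second term gives order $i+1$, because $r^{\ell+1}\le\delta$. Every term of order at most $N$ is $\lesssim1$. □

## 3.2 One Step in an Adapted Chart

Call $x$ *good* if $1+|x|\le r^{-1/2}$. Fix a good $x$, and let $x'=e^{\eta V_0}x$ be its image under the flow of $V_0$.

All derivatives of $V_\alpha$ are $O((1+|x|)^{|\alpha|})$. Hence $r^{|\alpha|}V_\alpha$ is $O(r^{|\alpha|/2})$ in every $C^N(B(x',2))$. When $|\alpha|>\ell$, it is therefore a smoothly bounded combination of the fields $\delta\partial_a$. The same is true of $[r^{|\alpha|}V_\alpha,\delta\partial_a]$ for every $\alpha$. Together with the Jacobi identity, this shows that Proposition 2 applies to $\mathcal Y_\delta$ at $x'$, uniformly in $\eta,\delta,x$.

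Define
$$\|u\|_{\delta,N}=\sup_{\mathbb R^d}|u|+\max_{n\le N,\ Y_i\in\mathcal Y_\delta}\ \sup_{B(x',1)}|Y_1\cdots Y_nu| .$$
This norm controls the $C^N$ norm of $u$ in an adapted chart. The converse holds when $u$ is compactly supported in the chart.

**Lemma 3.** *In a chart adapted to $\mathcal Y_\delta$, let $U_j$ represent $rV_j$. Outside an event whose probability is smaller than every power of $\eta$, we have $|\zeta(Z_\eta)|<1/2$ and*
$$\zeta(Z_\eta)=h\sum_jU_j(0)\,W^j_\eta/\sqrt\eta+O(h^2),$$
*where the remainder is bounded in every $L^s$.*

**Proof** The process $e^{(\eta-t)V_0}Z_t$ runs from $x'$ to $Z_\eta$. It solves the driftless Stratonovich equation with fields $(e^{(\eta-t)V_0})_*V_j$.

Expand $r(e^{tV_0})_*V_j$ in $t\le\eta$. The $i$-th term is $(-t/r^2)^i\,r^{2i+1}\mathrm{ad}_{V_0}^iV_j/i!$, and $t/r^2\le h^2$. Stop once $2i+1>\ell$. The remainder is then $h^2$ times a smoothly bounded combination of the $\delta\partial_a$.

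After dividing time by $r^2$, the equation in the chart thus has fields $U_j+O(h^2)$, with smoothly bounded errors, and runs for time $h^2$. Stop it on leaving the half ball and apply the Burkholder–Davis–Gundy inequality. □

## 3.3 The Halving Lemma

Say that $H(\delta,M)$ holds if, for some $N$,
$$|\Delta u(x)|\lesssim h^M\|u\|_{\delta,N}$$
for all good $x$ and all bounded smooth $u$. This is trivial when $M\le0$.

We first note that $H(1,2k+2)$ holds. Let $\chi$ be a cutoff supported in $B(x',1)$ and equal to one on $B(x',1/2)$. Definition 1 bounds $\Delta(\chi u)$, and it also gives
$$Q(1-\chi)(x)\le P_\eta(1-\chi)(x)+|\Delta\chi(x)|\lesssim\eta^{k+1}\le h^{2k+2}.\tag{2}$$

The next lemma is the source of the logarithm. Refining the scale by a factor $h$ costs only about half of the remaining order.

**Lemma 4.** *If $h\delta\ge\eta^{k+1}$, then $H(\delta,M)$ implies $H(h\delta,M/2-2)$.*

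**Proof** We may assume $m\triangleq M/2-2>0$. Let $\|u\|_{h\delta,N}\le1$ with $N$ large, and work in a chart $\zeta$ adapted to $\mathcal Y_\delta$.

By a singular value decomposition, we may rotate the chart and the noise so that $U_a(0)=l_ae_a$ for $a\le d$, where $0\le l_1\le\dots\le l_d\le C$, and $U_j(0)=0$ for $j>d$. We add zero fields if necessary. Put
$$\lambda_a=\sqrt{h\max(l_a,h)}\in[h,C\sqrt h],\qquad t_a=\zeta_a/\lambda_a .$$
Lemma 3 gives, outside its exceptional event,
$$\zeta_a(Z_\eta)=O(\lambda_a^2)\quad\text{in every }L^s.\tag{3}$$

*Step 1: as a function of $t$, $u$ has bounded derivatives up to order $N$ on a fixed ball $|t|\le c$.*

Starting from $0$, follow the field $(\lambda_a/l_a)U_a$ for time $t_a$, for each $a$ with $l_a>h$, in increasing order of $a$. Call the endpoint $\Gamma(t)$. We claim that
$$\sum_a\lambda_at_ae_a=\Gamma(t)+h\,w(t),\qquad w(0)=0,\tag{4}$$
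with $w$ smoothly bounded.

We argue by induction over the flows. Because the $\lambda_a$ increase, the $a$-th flow starts from $\lambda_a$ times a smoothly bounded function of $t$. In the variable $y=\zeta/\lambda_a$, this flow solves
$$\dot y=e_a+\frac{\lambda_a}{l_a}\cdot\frac{U_a(\lambda_ay)-U_a(0)}{\lambda_a}.$$
The last quotient is smoothly bounded on bounded sets, and $\lambda_a/l_a\le1$. So the flow moves $\zeta$ by $\lambda_at_ae_a$, with a smooth error of size $\lambda_a^2/l_a=h$. The directions with $l_a\le h$ have $\lambda_a=h$ and are absorbed into $w$. This proves (4).

Now take a second chart, adapted to $\mathcal Y_{h\delta}$. Each $h\,\partial/\partial\zeta_a$ is a combination of members of $\mathcal Y_{h\delta}$. Its coefficients have bounded derivatives along $\mathcal Y_\delta$, and hence along $\mathcal Y_{h\delta}$. On the overlap of the charts, the fields $U_a$ and $h\,\partial/\partial\zeta_a$ are therefore smoothly bounded in the second chart. In that chart, $u$ has bounded $C^N$ norm.

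By (4), the point with coordinates $t$ is reached by flows of these fields, for times that are smoothly bounded functions of $t$. For $|t|\le c$ the flows stay in both charts. The chain rule completes Step 1.

*Step 2: a weighted Taylor expansion.*

For multi-indices $\alpha\in\mathbb N^d$, let
$$A=\{\alpha:\lambda^\alpha>h^m\},\qquad\partial A=\{\alpha+e_a:\alpha\in A,\ a\le d\}\setminus A .$$
These indices have bounded degree, and $h^{m+1}<\lambda^\alpha\le h^m$ on $\partial A$. Let $T$ be the part of the Taylor series of $u$ in $t$ indexed by $A$. On the whole chart,
$$|u-T|\le C\sum_{\alpha\in\partial A}|t^\alpha| .\tag{5}$$
For $|t|\le c$, this follows from Step 1, since every monomial outside $A$ is divisible by one in $\partial A$. For $|t|>c$, some $|t_a|$ exceeds $c/\sqrt d$. Multiplying a monomial of $A$ by a power of $t_a$ takes it into $\partial A$, so $1+|T|$ is bounded by the right side of (5).

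*Step 3: comparing the two laws.*

Let $\chi$ be a cutoff in the chart, equal to one on the half ball. As in (2), $(Q+P_\eta)(1-\chi)\lesssim h^M$. The coefficients of $T$ in the variable $\zeta$ are $O(h^{-m})$, so
$$|\Delta(\chi T)|\lesssim h^{M-m}\le h^m .$$

Split each $\alpha\in\partial A$ as $\beta+\beta'$ with $h\le\lambda^\beta/\lambda^{\beta'}\le1/h$. To do so, assign the factors one at a time to the currently larger product. Then $\lambda^{2\beta}\ge h\lambda^\alpha\ge h^{M/2}$, and likewise for $\beta'$.

By (3) and $H(\delta,M)$,
$$(Q+P_\eta)(\chi\zeta^{2\beta})\lesssim\lambda^{4\beta}+h^M\lesssim\lambda^{4\beta}.$$
The Cauchy–Schwarz inequality gives $(Q+P_\eta)(\chi|\zeta^\alpha|)\lesssim\lambda^{2\alpha}$. Equivalently, $(Q+P_\eta)(\chi|t^\alpha|)\lesssim\lambda^\alpha\le h^m$.

Writing $u=\chi T+\chi(u-T)+(1-\chi)u$ and using (5) finishes the proof. □

By induction, as long as $h^i\ge\eta^{k+1}$,
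$$H(h^i,M_i)\text{ holds with }M_i=(2k+6)2^{-i}-4.\tag{6}$$

# Chapter 4. A Global Weak Error Result

We now add Conditions 2 and 3 and sum the local estimates.

**Lemma 5.** *Suppose that, for some $N$, $|\Delta u(x)|\lesssim e(\delta)\|u\|_{\delta,N}$ for all bounded smooth $u$, good $x$ and dyadic $\delta\in[\eta^k,1]$. Then, for $f\in\mathcal T$,*
$$\mathrm{Err}_\eta(f)\le C\eta^k+C\sum_{\delta}\delta^p\min\{1,e(\delta)/\eta\}.$$

**Proof** Divide the steps into blocks of length $\lceil1/\eta\rceil$, putting any shorter block first. Telescoping writes the error as a sum of terms
$$E\big[(Q^n-P_{n\eta})P_tf(X_i)\big],$$
where the block starts at step $i$, has length $n$, and is followed by time $t$. Within a block,
$$Q^n-P_{n\eta}=\sum_{j<n}Q^j\Delta P_{(n-1-j)\eta}.\tag{7}$$
Condition 3 handles all polynomial weights. The last block has $t=0$ and contributes $O(\eta^k)$.

For the other blocks, write $P_tf=P_1g$ with $g=P_{t-1}f$. Let $\rho_\delta$ be a compactly supported mollifier at scale $\delta$ whose moments of orders $1,\dots,\lceil p\rceil$ vanish. Decompose $g$ into three parts:

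- the function $g*\rho_1$;
- the pieces $g_\delta=g*(\rho_\delta-\rho_{2\delta})$, for dyadic $\delta\in[\eta^k,1/2]$;
- a remainder of sup norm $O([g]_p\eta^k)$.

The first and third parts contribute $O([g]_p\eta^k)$. Taylor's theorem gives $\|\nabla^jg_\delta\|_\infty\le C_j[g]_p\delta^{p-j}$ for every $j\ge0$. In particular, $g_\delta$ contributes at most $C[g]_p\delta^p$.

By (7) and Lemma 2, it also contributes at most $C[g]_p\delta^p(e(\delta)/\eta+\eta^k)$. The term $\eta^k$ covers the points that are not good, where $1\le(1+|x|)^\ell\eta^{k+1}$. By Lemma 1, the factors $[g]_p$ have a bounded sum over the blocks. □

**Theorem 1.** *For all $d,k\ge1$ and $p\ge1$,*
$$\theta_d(k,p)\ge\frac p2\log_2\frac{k+3}p-3 .$$

**Proof** If $h^i<\delta\le h^{i-1}$, then (6) allows $e(\delta)=h^{M_i}$. The corresponding term in Lemma 5 is at most $\eta^{-1}h^{(i-1)p+M_i}$.

Put $y=(k+3)2^{1-i}$. Since $y/p\ge\log_2(y/p)$,
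$$(i-1)p+M_i=p\log_2(k+3)-p\log_2y+y-4\ \ge\ p\log_2\frac{k+3}p-4 .$$
There are $O(\log(1/\eta))$ terms, and $h=\eta^{1/2-\varepsilon}$ with $\varepsilon$ arbitrarily small. The claimed exponent is below $k$, so the term $\eta^k$ is harmless. □

# Chapter 5. A Matching Example

We now show that the halving in Lemma 4 can occur at every scale. The diffusion will preserve the zero set of a polynomial built from $n$ quadratic maps. A discretization can leave this set while almost exactly preserving the moments of degree below $2^{n+1}$. The diffusion then magnifies the discrepancy. The auxiliary notation of Chapter 3 is no longer in force.

**Theorem 2.** *Let $k\ge2$, $p\ge1$ and $\vartheta>\frac p2(\lceil\log_2(k+1)\rceil+1)$. In some dimension, there are a diffusion and a discretization satisfying Definition 1 and Conditions 1–3, a fixed starting point, and a non-negative $f\in\mathcal T$ with the following properties. Almost surely $f(Z_t)=0$ for all $t$, while*
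$$\sup_NEf(X_N)\ge\eta^\vartheta\quad\text{for all small }\eta .$$

Throughout the chapter, $n=\lceil\log_2(k+1)\rceil-1$, so that $k<2^{n+1}$. We put $\nu_j=2^{j+1}-1$.

## 5.1 A Tower of Quadratic Maps

Let $E_n=\mathbb R$. Given $E_{j+1}=\mathbb R^e$, define
$$E_j=\{(c,y,A,z)\in\mathbb R\times\mathbb R^e\times\mathbb R^{e\times e}\times\mathbb R^e\},\qquad F(c,y,A,z)=cz-Ay\in E_{j+1}.$$
For $\xi\in E_0$, write $\xi^{(j)}=F^{\circ j}(\xi)\in E_j$.

We define linear noise operators $G_i$ on all of these spaces. They vanish on $E_n$. Each operator $G$ on $E_{j+1}$ is *inherited* by $E_j$ as $(c,y,A,z)\mapsto(0,0,GA,Gz)$. We also add the *new* operators
$$(c,y,A,z)\mapsto(0,cv,0,Av),\qquad(c,y,A,z)\mapsto(0,0,cB,By),$$
where $v$ and $B$ run over the standard bases. New operators act as zero on $E_{j+1},\dots,E_n$.

Finally, let $D=\nu_n$ on $E_n$, and on $E_j$ let
$$D(c,y,A,z)=\big(\nu_jc,\ (\nu_j+\tfrac12)y,\ (D-\nu_j-\tfrac12)A,\ (D-\nu_j)z\big).$$
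This operator is diagonal. Since $\nu_{j+1}=2\nu_j+1$, every entry other than that of $c$ is at least $\nu_j+\frac12$. Direct substitution gives
$$F(\xi+sG_i\xi)=F(\xi)+sG_iF(\xi),\qquad F(e^{sD}\xi)=e^{sD}F(\xi).$$

Suppose that $\alpha_t,\beta_t$ are bounded adapted scalars and
$$d\xi_t=-\beta_tD\xi_tdt+\alpha_t\sum_iG_i\xi_tdW^i_t.\tag{8}$$
By Itô's formula, every $\xi^{(j)}_t$ then solves (8) on $E_j$.

## 5.2 Hiding a Displacement

In this section, $\alpha_t=\kappa$ and $\beta_t=\Lambda$ are positive constants, and $h\asymp\sqrt\eta$. Fix $R$. Call $\xi\in E_0$ *admissible* if $\xi^{(n)}=0$ and, for each $j<n$, the point $\xi^{(j)}$ has $c$-coordinate $h^{\nu_j}$ and norm at most $Rh^{\nu_j}$.

**Lemma 6.** *Let $\xi_t$ solve (8) from an admissible $\xi$. There is a finitely-valued random point $\xi'\in E_0$ such that*
$$|\xi'^{(j)}-\xi^{(j)}|\le Ch^{\nu_j+1}\quad(j<n),\qquad|\xi'^{(n)}|=h^{\nu_n+1},$$
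*and, for every $s>1$ and every polynomial $\Pi$ of degree below $2^{n+1}$,*
$$|E\,\Pi(\xi')|\le C_s\|\Pi(\xi_\eta)\|_{L^s}.$$
*The constants do not depend on $\eta$ or $\xi$.*

**Proof** We construct $\xi'^{(j)}$ by descending induction, proving the inequality on $E_j$ for degrees below $2^{n-j+1}$. For $j=n$, take $\pm h^{\nu_n+1}$ with equal probabilities.

Suppose $w'=\xi'^{(j+1)}$ has been constructed and works for degrees below $M$. Write $\xi^{(j)}=(c,y,A,z)$ and $w=F(\xi^{(j)})$. A subscript $\eta$ denotes the value at time $\eta$. Note that $c_\eta=ce^{-\Lambda\nu_j\eta}$ is deterministic and that $c^2h^2=h^{\nu_{j+1}+1}$. Put
$$\omega'=\frac{w'-w}{c^2h^2},\qquad\omega=\frac{w_\eta-w}{c^2h^2}.$$
Then $\omega'$ is bounded, and $\omega$ is bounded in every $L^s$.

Choose a constant vector $v$ whose entries exceed those of $\omega'$. For $t\in\mathbb C^e$, define the affine map
$$x(t)=\Big(c_\eta,\ y+cht,\ A+ch\,\mathrm{diag}(t),\ \frac{cz+ch(At+\mathrm{diag}(t)y)+c^2h^2v}{c_\eta}\Big).$$
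With squares taken entrywise,
$$F(x(t))=w+c^2h^2(v-t^2).$$
Set $\xi'^{(j)}=x(\pm\sqrt{v-\omega'})$, with independent fair signs in each entry. Then $F(\xi'^{(j)})=w'$ and $|\xi'^{(j)}-\xi^{(j)}|\le Cch$.

Let $\deg\Pi<2M$. Averaging $\Pi(x(t))$ over the signs of $t$ gives $\bar\Pi(t^2)$, where $\deg\bar\Pi<M$. For $1<s_1<s$, the induction hypothesis yields
$$|E\,\Pi(\xi'^{(j)})|=|E\,\bar\Pi(v-\omega')|\le C\|\bar\Pi(v-\omega)\|_{L^{s_1}}.\tag{9}$$

Let $\mathcal G$ be generated by the inherited noises, so that $w_\eta$ is $\mathcal G$-measurable. Let $\Pi^*(a,B)$ be the value of $\Pi$ at the unique point $(c_\eta,y+cha,A+chB,\cdot)$ where $F=w_\eta$. This is a polynomial of degree below $4M$ with $\mathcal G$-measurable coefficients. Moreover, $\bar\Pi(v-\omega)$ is the average of $\Pi^*(t,\mathrm{diag}\,t)$ over the complex solutions of $t^2=v-\omega$.

On the other hand, $\Pi(\xi^{(j)}_\eta)$ is the value of $\Pi^*$ at $(y_\eta-y,A_\eta-A)/(ch)$. The pair $(y,A)$ solves a linear equation driven by the inherited noises, with independent additive noise of strength $\kappa c_t$ in every entry. By variation of constants, this argument of $\Pi^*$ is Gaussian given $\mathcal G$. Its conditional mean and inverse covariance are bounded in every $L^s$.

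Standardize this Gaussian and use equivalence of norms on polynomials of bounded degree. This gives
$$|\bar\Pi(v-\omega)|\le\Xi\,E\big[|\Pi(\xi^{(j)}_\eta)|\,\big|\,\mathcal G\big],$$
with $\Xi$ bounded in every $L^s$. Hölder's inequality and (9) complete the induction. □

By the Hahn–Banach theorem, for any finite $s'>1$ there is a function $\varphi$ of $\xi_\eta$ such that
$$\|\varphi\|_{L^{s'}}\le C,\qquad E[\varphi\,\Pi(\xi_\eta)]=E\,\Pi(\xi')\quad(\deg\Pi\le k).\tag{10}$$
We take the $\varphi$ of least norm. It is determined by a finite-dimensional convex problem, and so can be chosen measurably in $\xi$.

## 5.3 The Diffusion

Fix $q>p$ and $\varepsilon>0$ with $p(1+\varepsilon)<q$. Let $d\tau=-\tau\,dt+dB_t$, with $B$ independent of $W$. Choose a symmetric closed interval $I$ on which the principal Dirichlet eigenvalue of this process is $q$. The probability of remaining in $I$ for time $T$ is at most $Ce^{-qT}$. From the middle half of $I$, it is at least $ce^{-qT}$.

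The state is $(\tau,x)$, where $x=(x_0,\dots,x_n)\in E_0\times\dots\times E_n$. The operators $D$ and $G_i$ act on each component. We use three smooth cutoffs with values in $[0,1]$:

- $a(\tau)$ has compact support, and $\{a=1\}=I$;
- $\psi$ is non-increasing, equal to one on $[0,1]$, and zero on $[2,\infty)$;
- $\chi(x)$ has compact support and equals one for $|x|\le3(n+1)$.

Define
$$U(x)_j=\psi(|x_j|)x_j+\kappa\,\psi(|x_{j-1}|)F(x_{j-1}),$$
omitting the second term for $j=0$. The equation for $x$ is
$$dx=\big[-\Lambda(1-a\chi)Dx+a\chi\,U(x)\big]dt+\kappa(1-a)\chi\sum_iG_ix\,dW^i.\tag{11}$$
Condition 1 holds, since $\chi$ has compact support.

**Lemma 7.** *For small $\kappa$ and all sufficiently large $\Lambda$, the cutoff $\chi$ can be chosen so that Condition 2 holds.*

**Proof** Since $\psi'\le0$, the symmetric part of $\nabla U$ is at most $1+C\kappa$. Also $D\ge1$ and $|U(x)|\le2|x|$. Given $\Lambda$, take $\chi$ to vary slowly in $\log|x|$, so that $\Lambda|x||\nabla\chi|$ is as small as we wish.

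The symmetric part of the $x$-Jacobian of the drift is then at most $1+\varepsilon/2-\Lambda(1-a(\tau))$. The noise has Lipschitz constant $O(\kappa)$ in $x$, and all $\tau$-derivatives are bounded. Put
$$\lambda(\tau)=1+\varepsilon-\Lambda(1-a(\tau)).$$

A unit tangent vector evolves with $\tau$-component at most $e^{-t}$ in size. Call its $x$-component $J_t$. Condition on the path of $\tau$, and apply Itô's formula to $|J_t|^{p'}$ with $p'=\max(p,2)$. For small $\kappa$, the inequalities of Young and Gronwall give
$$E\big[|J_t|^{p'}\,\big|\,\tau\big]^{1/p'}\le C\sum_{i=0}^{\lfloor t\rfloor}e^{-i}\exp\int_i^t\lambda(\tau_u)du .$$
By the Markov property, it now suffices to find $T$ with $\sup_{\tau_0}E\exp\big(p\int_0^T\lambda(\tau_u)du\big)<1$.

The function $\tau_0\mapsto E\exp\big(-p\Lambda\int_0^T(1-a(\tau_u))du\big)$ is continuous on the one-point compactification of $\mathbb R$. As $\Lambda\to\infty$, it decreases to the probability of remaining in $I$ until time $T$. By compactness, its supremum converges to the supremum of that probability. The limit of the quantity to be bounded is thus at most $Ce^{(p(1+\varepsilon)-q)T}$. Choose $T$ large, and then $\Lambda$ large. □

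We record the form of the solution started from $x=(\xi,0,\dots,0)$. Let $\xi_t$ solve (8) with $\beta=\Lambda(1-a\chi)$ and $\alpha=\kappa(1-a)\chi$, evaluated along the solution of (11). Uniqueness for linear equations gives, successively in $j$,
$$x_j=s_j\,\xi^{(j)}_t,\qquad\dot s_j=a\chi\big[\psi(|x_j|)s_j+\kappa\psi(|x_{j-1}|)s_{j-1}^2\big],\tag{12}$$
with $s(0)=(1,0,\dots,0)$. In particular, **if $\xi^{(n)}=0$, then $x_n$ remains zero forever.**

## 5.4 The Discretization

Fix $\tau_*$ at distance more than $2$ from the support of $a$. Let $t_1$ be the first multiple of $\eta$ for which $h\triangleq e^{-\Lambda t_1}\le\sqrt\eta$. Define
$$S_\eta=\{(\tau,\xi,0,\dots,0):|\tau-\tau_*|\le1,\ \xi\text{ admissible}\}.$$
Outside $S_\eta$, we set $Q=P_\eta$.

At a point of $S_\eta$, take $\xi_t,\xi',\varphi$ from Section 5.2, independent of $\tau$. Let $\Omega$ be the event that $|\varphi|\le\eta^{-\varepsilon}$ and that $a(\tau_t)=0$ and $|\xi_t|\le1$ throughout $[0,\eta]$. On $\Omega$, the exact step is $Z_\eta=(\tau_\eta,\xi_\eta,0,\dots,0)$. Taking $s'$ large in (10) gives $\|\varphi1_{\Omega^c}\|_{L^2}=O(\eta^{k+1})$. Define
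$$Qg=E\big[(1-\eta^\varepsilon\varphi1_\Omega)\,g(Z_\eta)\big]+\eta^\varepsilon E[\varphi1_\Omega]\ E\,g(\tau_\eta,\xi',0,\dots,0).$$
Since $E\varphi=1$, this is a probability kernel for small $\eta$. We call its second part the *kick*. The kick has probability at least $\eta^\varepsilon/2$.

To check Definition 1, subtract from $g$ its value at the starting point, and remove the indicators. This gives
$$\Delta g=\eta^\varepsilon\big(E\,g(\tau_\eta,\xi',0)-E[\varphi\,g(\tau_\eta,\xi_\eta,0)]\big)+O(\eta^{k+1}\|\nabla g\|_\infty).$$
Expand around $\xi$ to degree $k$. The polynomial terms cancel by (10). Both $\xi'-\xi$ and $\xi_\eta-\xi$ are $O(h^2)=O(\eta)$ in every $L^s$, so the remainder is $O(\eta^{k+1}\|\nabla^{k+1}g\|_\infty)$.

For Condition 3, note that $|x|$ decreases outside the support of $\chi$, so it stays bounded. The calculation above also gives $\Delta\tau^{2l}=O(\eta^{k+1})$. Hence $Q\tau^{2l}\le(1-c\eta)\tau^{2l}+C\eta$ for each $l$.

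## 5.5 Proof of Theorem 2

Take the Student-t objective $f=\log(1+x_n^2)$. Start from $(\tau_*,\xi_*,0,\dots,0)$, where $\xi_*^{(n)}=0$ and $\xi_*^{(j)}=(1,0,0,\xi_*^{(j+1)})$. By (12), $f(Z_t)=0$ for all $t$. We describe an event, in three stages, on which the chain reaches $|x_n|\ge1$.

*Preparation.* The process $\tau$ stays within distance one of $\tau_*$ until time $t_1$ with probability at least $ce^{-q't_1}=ch^{q'/\Lambda}$, where $q'$ does not depend on $\Lambda$.

Independently, let $\xi_t$ solve (8) from $\xi_*$ with constants $\kappa,\Lambda$. Its $c$-coordinates are $e^{-\Lambda\nu_jt}$. Take $\Lambda$ large enough that $\kappa^2\sum_i\|G_i\|^2\le\Lambda/2$. Then $|\xi_t|^2$ is a supermartingale started at $n$. Also, the gap of $\frac12$ in the entries of $D$ keeps $E|e^{\Lambda\nu_jt}\xi_t^{(j)}|^2$ bounded in $t$.

Fix $R$ large. With probability at least $1/2$, the path $\xi_t$ stays in the ball of radius $3(n+1)$ and $\xi_{t_1}$ is admissible. On these events, the chain follows $(\tau_t,\xi_t,0,\dots,0)$ and first enters $S_\eta$ at time $t_1$.

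*The kick.* The chain now moves to $\xi'$ with probability at least $\eta^\varepsilon/2$. By (12), $x_0^{(n)}$ is non-zero from then on. The chain therefore never returns to $S_\eta$, and it follows the exact diffusion.

With probability bounded below, $\tau$ lies in the middle half of $I$ one time unit later. During this unit, the $c$-coordinates and $\xi^{(n)}$ change by bounded factors. The $s_j$ stay bounded, and $s_0\ge1$. Apply Markov's inequality, with a large constant, to the norms $|\xi^{(j)}|$. With probability still bounded below, we have in addition
$$|x_0|\asymp h,\qquad|x_j|\le Ch,\qquad|\xi^{(j)}|\asymp h^{\nu_j}\ \ (j<n),\qquad|\xi^{(n)}|\asymp h^{\nu_n+1}.$$
The ratios $b_j=|\xi^{(j)}|/|\xi^{(j-1)}|^2$ then satisfy $b_j\asymp h$ for $j<n$, and $b_n\asymp h^2$.

*Amplification.* While $\tau\in I$ and $\chi=1$, the process $\xi_t$ is frozen. The norms $\rho_j=|x_j|$ solve
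$$\dot\rho_j=\psi(\rho_j)\rho_j+\kappa b_j\psi(\rho_{j-1})\rho_{j-1}^2 .$$
They are non-decreasing. Since $\psi(\rho_{j-1})\rho_{j-1}\le\dot\rho_{j-1}$, the second term has total integral at most $2\kappa\le1$. So $\rho_j\le3$, and $\chi$ remains equal to one.

The norm $\rho_0$ reaches one within time $\log(1/h)+C$. While $\rho_{j-1}$ crosses $[1/2,1]$, which it does at bounded speed, $\rho_j$ gains at least $cb_j$. It then reaches one within a further time $\log(1/b_j)+C$. Hence $|x_n|\ge1$ provided that $\tau$ stays in $I$ for time $(n+2)\log(1/h)+C$. This has probability at least $ch^{q(n+2)}$.

Multiplying the three probabilities, we find a deterministic $N$ with $N\eta=O(\log(1/\eta))$ and
$$Ef(X_N)\ge c\,\eta^{\,q(n+2)/2+\varepsilon+q'/(2\Lambda)}.$$
The exponent is below $\vartheta$ when $q$ is close to $p$, $\varepsilon$ is small and $\Lambda$ is large. □

# Chapter 6. The Exact Order in Dimension One

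On the line, adapted charts can be taken affine. This prevents the repeated halving.

**Theorem 3.** *Let $\gamma_j=(k-j)/(2j+4)$. For all $k\ge1$ and $p\ge1$,*
$$\theta_1(k,p)=\min_{j=0,\dots,k}(j+p\gamma_j).$$
*For $p\ge2$, the examples proving sharpness are uniformly dissipative. Moreover, $\theta_d(1,p)=\min(1,p/4)$ for every $d$.*

The last statement supplies the case $k=1$ of the logarithmic law. Choosing $j+2$ near $\sqrt{p(k+2)/2}$ shows that $\theta_1(k,p)=\sqrt{2pk}+O_p(1)$.

## 6.1 Proof of the Error Bound

We return to the notation of Chapter 3. Let $l=\max_{Y\in\mathcal Y_\delta}|Y(x')|\ge\delta$. For a small constant $c$, the coordinate $\zeta(y)=(y-x')/(cl)$ is an adapted chart. Indeed, the rescaled fields are smoothly bounded, and the maximizing field stays bounded away from zero.

Let $\|u\|_{\delta,2k+2}\le1$ and $m\le k+1$. The Taylor polynomial $T$ of $u$ of degree $2m-1$ has bounded coefficients in $\zeta$, and $|u-T|\le C\zeta^{2m}$ on all of $\mathbb R$. With the unit-scale cutoff $\chi$ of (2), Definition 1 gives
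$$|\Delta(\chi T)|+|\Delta(\chi\zeta^{2m})|\lesssim\eta^{k+1}\delta^{-2m}.$$
Lemma 3 gives $P_\eta(\chi\zeta^{2m})\lesssim h^{2m}$. Lemma 5 therefore applies with
$$e(\delta)=\min_{1\le m\le k+1}\big(h^{2m}+\eta^{k+1}\delta^{-2m}\big).$$

Write $\delta=\eta^\gamma$. If $\gamma\ge\gamma_0$, the corresponding term in Lemma 5 is at most $\eta^{p\gamma_0}$. If $\gamma_{j+1}\le\gamma\le\gamma_j$, take $m=j+2$. Up to $O(\varepsilon)$, the exponent of the term is at least
$$p\gamma+\min\{j+1,\ k-(2j+4)\gamma\}.$$
This function is concave in $\gamma$, with endpoint values $j+1+p\gamma_{j+1}$ and $j+p\gamma_j$. Hence $\theta_1\ge\min_j(j+p\gamma_j)$.

When $k=1$, Definition 1 and (2) allow $e(\delta)=\eta^2\delta^{-4}$ in any dimension. Lemma 5 then gives $\theta_d(1,p)\ge\min(1,p/4)$. The reverse inequality follows from the next section, since $\theta_d\le\theta_1$.

## 6.2 Proof of Sharpness

Fix $j\in\{0,\dots,k\}$ and a non-integer $q>p$. Consider
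$$dZ=-\tfrac{q-1}2Z\,dt+\sigma(Z)dW,\qquad Z_0=1,$$
where $\sigma\in\mathcal T$ is bounded, $|\sigma'|\le1$, and $\sigma(z)=z$ on $[-3,3]$. The difference of two solutions is a stochastic exponential, so
$$E|Z^x_t-Z_t^y|^p\le e^{-p(q-p)t/2}|x-y|^p.$$
If $q>2$, the diffusion is uniformly dissipative.

*The discretization.* Let $\rho_1$ be uniform on the two points $\frac12,\frac32$. Let $\rho_0$ be a signed measure on $[1-\sqrt\eta,1+\sqrt\eta]$, symmetric about $1$, with the same moments as $\rho_1$ up to degree $2j+3$. In the variable $(y-1)/\sqrt\eta$, these moments are $O(\eta^{-j-1})$. We can therefore give $\rho_0$ a polynomial density of this size relative to the uniform law. Put
$$\rho=c\eta^{j+1}(\rho_1-\rho_0),\qquad\delta=\eta^{\gamma_j},\qquad\Delta g(x)=1_{\{0<x\le\delta\}}\int g(xy)\rho(dy).$$

For $0<x\le1$, the ratio $Z^x_t/x$ is a geometric Brownian motion until it reaches $3$. Its law at time $\eta$ thus dominates a fixed multiple of the uniform law on $[1-\sqrt\eta,1+\sqrt\eta]$. So $Q=P_\eta+\Delta$ is a Markov kernel when $c$ is small.

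The measure $\rho$ annihilates polynomials of degree at most $2j+3$. For $j<k$, Taylor's theorem gives
$$|\Delta g|\le C\eta^{j+1}\delta^{2j+4}\|g^{(2j+4)}\|_\infty=C\eta^{k+1}\|g^{(2j+4)}\|_\infty.$$
For $j=k$, use $\int|y-1|^{2k+2}|\rho|(dy)=O(\eta^{k+1})$ instead. This verifies Definition 1. Condition 3 follows from $Qx^{2l}\le(1-c\eta)x^{2l}+C\eta$. Both processes stay positive and have mean $e^{-(q-1)n\eta/2}$ at step $n$.

*Time spent near $\delta$.* Let $n_0=\lceil C_0\eta^{-1}\log(1/\eta)\rceil$, with $C_0$ large. Let $g(x)=\chi(x/\delta)$, where $\chi$ now increases smoothly from zero to one on $[1/4,1/2]$. Then $g(X_0)=1$, while $Eg(X_{n_0})\le1/2$.

The function $Qg-g$ is $O(\eta)$ on $[\delta/8,\delta]$. Elsewhere it is $O(\eta^2)$, because $\Delta g=0$ there and the diffusion must change by a factor of two to reach the support of $g'$. Therefore
$$\sum_{n<n_0}P(\delta/8\le X_n\le\delta)\ge c/\eta.\tag{13}$$

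*The accumulated error.* Let $\phi$ be smooth on $(0,\infty)$, equal to $x^q$ on $(0,2]$, and zero on $[3,\infty)$. The generator $\mathcal A$ annihilates $x^q$ on $(0,2]$, so $\mathcal A\phi$ extends to a smooth function supported in $[2,3]$. Put
$$f_\eta=-\frac1\eta\int_0^\eta P_t\mathcal A\phi\,dt.$$
These functions form a bounded set in $C_b^\infty$, and $|f_\eta(x)|\le C|x|$. Dynkin's formula gives $\eta f_\eta=\phi-P_\eta\phi$ on $(0,\infty)$. Telescoping for each process,
$$\eta\sum_{n\ge0}\big(Ef_\eta(X_n)-Ef_\eta(Z_{n\eta})\big)=\int y^q\rho(dy)\ \sum_{n\ge0}E[X_n^q;\,X_n\le\delta].$$

Since $q$ is not an integer, the derivative of $y^q$ of order $2j+4$ has a strict constant sign. The Taylor remainder of $y^q$ at $1$, after degree $2j+3$, thus has a fixed non-zero integral against $\rho_1$. Its integral against $\rho_0$ is $O(\eta)$. So $|\int y^q\rho(dy)|\ge c\eta^{j+1}$.

By (13), the displayed sum has absolute value at least $c\eta^j\delta^q$. The terms with $n\ge n_0$ are negligible when $C_0$ is large. Hence
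$$\mathrm{Err}_\eta(f_\eta)\ge c\,\eta^{j+q\gamma_j}/\log(1/\eta).$$

Suppose that $\mathrm{Err}_\eta(f)=O(\eta^\vartheta)$ for every fixed $f\in C_b^\infty$. The Banach–Steinhaus theorem on this Fréchet space makes the bound uniform over the bounded set $\{f_\eta\}$. Thus $\vartheta\le j+q\gamma_j$. Letting $q\downarrow p$ and minimizing over $j$ proves Theorem 3. □

# Chapter 7. Conclusion

For smooth coefficients and test functions, and with bounded moments, the infinite-time weak error can be inferred from weak local error and a contraction rate. The order $k$ that [Tou19] obtains from strong local error is then replaced by $\frac p2\log_2k+O_p(1)$ in the worst case over dimensions, and by $\sqrt{2pk}+O_p(1)$ on the line.

Our examples limit what follows from Definition 1 alone. They use degenerate noise and discretizations built for the purpose, so a particular method such as the Euler scheme may do better. Their errors occur within times of order $\log(1/\eta)$, and we prove no lower bound for the bias of an invariant measure. That bias, the exact additive constant in the logarithmic law, and the growth of $\theta_d$ in $k$ for fixed $d\ge2$ are left open.
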